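\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\sq}{\hfill\rule{1.5mm}{1.5mm}\medskip}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1}\ }
\newcommand{\IR}{\mathbb R}\newcommand{\IC}{\mathbb C}
\newcommand{\IT}{\mathbb T}\newcommand{\IF}{\mathbb F}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
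\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bb}{\mathbf b}\newcommand{\bd}{\mathbf d}\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\Si}{\boldsymbol\Sigma}\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bLa}{\boldsymbol\Lambda}\newcommand{\bTh}{\boldsymbol\Theta}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}\newcommand{\cV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}\newcommand{\tr}{\operatorname{tr}}

\title{Accuracy and complexity in model order reduction\\ of symmetric linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
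\maketitle

\begin{abstract}
We study the trade-off between accuracy and complexity for linear switched systems of heat conduction type. These have $D$ symmetric modes with poles in $[-1-\kappa,-1]$, a common mass matrix, one collocated and normalized input and output, and no state jumps. Without switching, order $O(\log\kappa)$ suffices for any fixed accuracy. We show that under arbitrary switching, for fixed $D\geqslant2$, fixed $L_2$ gain error $\varepsilon\leqslant1/10$ and large $\kappa$, the order needed in the worst case lies between $\exp(\kappa^{\alpha_D})$ and $\exp(\kappa^{\beta_D})$. Here $0<\alpha_D\leqslant\beta_D<1/2$, and both exponents tend to $1/2$ as $D$ grows. The lower bound allows arbitrary coupling matrices in the reduced model and holds already for lumped thermal networks. For the same class, the number of levels of generalized transfer functions that a data-driven method needs is $\sqrt\kappa\log(1/\varepsilon)$, up to absolute constants. Samples at one real frequency suffice, and they yield a stable model with an a priori error bound.
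\end{abstract}

\section{Introduction}

The purpose of model order reduction (MOR) is to replace a large dynamical system by a small one with nearly the same input-output behavior. Heat conduction is among its most successful applications, and the reason is well understood. If a linear system with one input has symmetric dynamics, and its time constants are spread over a ratio of about $\kappa$, then its Gramian eigenvalues decay like $\exp(-cr/\log\kappa)$ (see \cite{penzl} and \cite{bt17}). Hence order $O(\log\kappa)$ gives any fixed accuracy, whatever the size of the original model.

A linear switched system (LSS) moves among finitely many linear subsystems, called modes, as directed by a switching signal. Thermal models take this form when contacts open and close. Every mode is then symmetric and easy to reduce, and all modes share a quadratic Lyapunov function. This is arguably the most favorable setting for MOR of switched systems.

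Many reduction methods are available for LSS. Balancing is treated in \cite{pwl13}, \cite{gpaf17}, \cite{pgb18} and, recently, \cite{kmuv26}. The resulting error bounds involve generalized singular values of the given system and do not predict how fast those values decay. Markov parameters are matched in \cite{bastug}, while \cite{su18} exploits modes that differ by matrices of low rank. Gosea, Petreczky and Antoulas \cite{gpa17} extended the Loewner framework of \cite{ma07} to LSS. They build reduced models with coupling matrices from samples of generalized transfer functions, and they reduce a thermal model with two modes from order 16626 to order 26. They present the trade-off between accuracy and complexity as a main feature of the method, and note that their account of it is qualitative. Their work thus raises two questions. Does the logarithmic law for heat conduction survive switching? How many levels of transfer functions must be sampled?

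In this paper we answer both questions for the worst case under arbitrary switching. The logarithmic law fails as soon as there are two modes: the required order is exponential in a power of $\kappa$. This power is strictly less than $1/2$ for each fixed number of modes, and it tends to $1/2$ as the number of modes grows. The required number of levels is proportional to $\sqrt\kappa\log(1/\varepsilon)$.

The main step is to show that boundedly many symmetric modes can reverse a state vector almost without loss, at a nearly optimal rate. The qualitative phenomenon was found for products of orthogonal projections by Paszkiewicz \cite{pasz} and by Kopeck\'a and M\"uller \cite{km14}; see also \cite{kp15}. Those constructions use a new time scale for each small rotation, which is far too costly here. We instead design a switching signal that encodes the binary digits of time, and obtain the modes by convex duality.

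Section 2 contains the definitions and the two main theorems. Section 3 deals with interpolation data, and Section 4 with the upper bound on the order. In Section 5 we construct the modes that reverse a state. They are used in Section 6 to prove the lower bounds. Section 7 concludes.

\section{Linear switched systems with symmetric modes}

Let $Q=\{1,\ldots,D\}$. A switching signal $\sigma:\IR_+\to Q$ is piecewise constant, with finitely many jumps in bounded intervals. As in \cite{gpa17}, an LSS obeys
$$
\bE_{\sigma(t)}\dot\bx=\bA_{\sigma(t)}\bx+\bB_{\sigma(t)}u,\qquad y=\bC_{\sigma(t)}\bx,\qquad\bx(0)=0,
$$
with invertible $\bE_q$. At a switch from mode $p$ to mode $q$ the state is reset by $\bE_q\bx(t^+)=\mathbf K_{p,q}\bx(t^-)$. The \emph{order} is the largest state dimension of a mode. We measure errors by
$$
\|\Si-\hat\Si\|=\sup_\sigma\ \sup_{\|u\|_{L_2}\leqslant1}\|y-\hat y\|_{L_2}.
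$$

\begin{definition}
For $\kappa\geqslant1$, the class $\cS_D(\kappa)$ consists of the real SISO systems, of any order and with continuous state,
$$
\bE\dot\bx=\bA_{\sigma(t)}\bx+\bB u,\qquad y=\bB^T\bx,
$$
where $\bE\succ0$ and $\bA_1,\ldots,\bA_D$ are symmetric, $\bE\preceq-\bA_q\preceq(1+\kappa)\bE$ and $\bB^T\bE^{-1}\bB\leqslant1$. Such a system is a {\bf thermal network} if $\bE$ is diagonal and each $\bA_q+\bE$ has nonnegative off-diagonal entries and zero row sums.
\end{definition}

A thermal network consists of heat capacities, joined by mode dependent conductances and cooled at a uniform rate. No sign condition is put on $\bB$. After a change of coordinates, every system in $\cS_D(\kappa)$ reads
\begin{equation}\label{sys}
\dot\bx=-(\bI+\bG_{\sigma(t)})\bx+\bb u,\qquad y=\bb^T\bx,\qquad 0\preceq\bG_q\preceq\kappa\bI,\quad\|\bb\|\leqslant1 .
\end{equation}
Its $L_2$ gain is at most 1. We write $\bU_\sigma(t,s)$ for the transition matrix of $\dot\bx=-\bG_\sigma\bx$, which is a contraction.

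With $\bPhi_q(s)=((s+1)\bI+\bG_q)^{-1}$, the generalized transfer functions of level $k$ are
$$
\bH_{q_1,\ldots,q_k}(s_1,\ldots,s_k)=\bb^T\bPhi_{q_1}(s_1)\cdots\bPhi_{q_k}(s_k)\bb .
$$
Level 0 is the number $\bb^T\bb$. We allow equal neighboring modes; by the resolvent identity these give divided differences, or derivatives, of functions of lower level.

\begin{definition}
Denote by $r_D(\kappa,\varepsilon)$ the least $r$ such that every $\Si\in\cS_D(\kappa)$ satisfies $\|\Si-\hat\Si\|\leqslant\varepsilon$ for some LSS $\hat\Si$ of order at most $r$. No structure is required of $\hat\Si$.
\end{definition}

\begin{theorem}\label{th:order}
For each $D\geqslant2$ there are exponents $0<\alpha_D\leqslant\beta_D<\frac12$, with $\alpha_D\to\frac12$ as $D\to\infty$, such that for $0<\varepsilon\leqslant\frac1{10}$ and $\kappa\geqslant\kappa_0(D,\varepsilon)$,
$$
\exp(\kappa^{\alpha_D})\leqslant r_D(\kappa,\varepsilon)\leqslant\exp(\kappa^{\beta_D}).
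$$
The upper bound is achieved by orthogonal projection, with $\beta_D=\frac12-2^{-D-5}$. The lower bound remains true if $\Si$ is restricted to thermal networks and the error is measured only on $[0,3]$, for signals with dwell time at least $1/\kappa$.
\end{theorem}

\begin{theorem}\label{th:data}
Let $\kappa\geqslant1$ and let $m\geqslant0$ be an integer.
\begin{enumerate}
\item[(a)] If the generalized transfer functions of $\Si,\hat\Si\in\cS_D(\kappa)$ agree up to level $m$ at the point $s_1=s_2=\cdots=\kappa-1$, then $\|\Si-\hat\Si\|\leqslant4e^{-(m+1)/(11\sqrt\kappa)}$.
\item[(b)] There are $\Si,\hat\Si\in\cS_2(\kappa)$ whose generalized transfer functions agree up to level $m$ at all points, while $\|\Si-\hat\Si\|\geqslant\frac13e^{-6m/\sqrt\kappa}$.
\end{enumerate}
\end{theorem}

\section{The Loewner framework for symmetric LSS}

\subsection{An error bound for interpolants}

We use the method of exponential weights, known from heat kernel estimates \cite{davies}. Let $\cD$ be a finite set of real matrices that is closed under transposition, and let $\bb$ be a vector. Let $\cV_j$ be the span of all products of at most $j$ elements of $\cD$ applied to $\bb$. We restrict all matrices to the invariant subspace $\bigcup_j\cV_j$. Let $\bJ$ equal $0$ on $\cV_0$ and $j\bI$ on $\cV_j\ominus\cV_{j-1}$. For any matrix $\bN$ on this subspace put $\bN(z)=e^{z\bJ}\bN e^{-z\bJ}$.

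\begin{lemma}\label{lem:tri}
For $\bN\in\cD$, $z\in\IC$ and any scalar $c$, we have $\|\bN(z)-\bN\|\leqslant2(e^{|z|}-1)\|\bN-c\bI\|$.
\end{lemma}

\pf{Lemma \ref{lem:tri}} Both $\bN$ and $\bN^T$ map $\cV_j$ into $\cV_{j+1}$. Hence $\bN$ is block tridiagonal, and $\bN(z)=\bN_0+e^z\bN_++e^{-z}\bN_-$. The matrices $\bN_\pm$ are Fourier coefficients of $\varphi\mapsto\bN(\ii\varphi)-c\bI$, whose norm is constantly $\|\bN-c\bI\|$. \sq

\pf{Theorem \ref{th:data}(a)} Let $\bG_q$ now denote the direct sums of the matrices of the two systems. The error system has input vector $\bb_+=(\bb,\hat\bb)$ and output vector $\bb_-=(\bb,-\hat\bb)$. Apply the construction above to $\bb_+$ and the matrices
\begin{equation}\label{Tq}
\bT_q=\kappa\bPhi_q(\kappa-1)=(\bI+\bG_q/\kappa)^{-1},\qquad\tfrac12\bI\preceq\bT_q\preceq\bI .
\end{equation}
The hypothesis says that $\bb_-\perp\cV_m$.

For $|z|\leqslant\frac13$, Lemma \ref{lem:tri} with $c=\frac34$ gives $\|\bT_q(z)-\bT_q\|\leqslant\frac14$, so $\|\bT_q(z)^{-1}\|\leqslant4$. The analytic function $\frac12(\bT_q(z)^{-1}+\bT_q(-z)^{-1})-\bT_q^{-1}$ is bounded by 6 on this disc and has a double zero at 0. Its norm is therefore at most $54|z|^2$. Take $z=1/(11\sqrt\kappa)$. Since $\bT_q(z)^T=\bT_q(-z)$, the symmetric part of $\bG_q(z)=\kappa(\bT_q(z)^{-1}-\bI)$ is at least $-\frac12\bI$.

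Thus $\bw=e^{z\bJ}\bx$ satisfies $\frac12\frac d{dt}\|\bw\|^2\leqslant-\frac12\|\bw\|^2+\sqrt2\,|u|\,\|\bw\|$, whence $\|\bw\|_{L_2}\leqslant2\sqrt2\|u\|_{L_2}$. Finally, $|y-\hat y|=|\bb_-^T\bx|\leqslant\sqrt2e^{-z(m+1)}\|\bw\|$. \sq

\subsection{Construction of reduced order models}

For a word $w=q_1\cdots q_k$ let $\bar w$ be its reversal, let $\bT_w=\bT_{q_1}\cdots\bT_{q_k}$ with $\bT_q$ formed from $\Si$ as in (\ref{Tq}), and let $h(w)=\kappa^k\bH_w(\kappa-1,\ldots,\kappa-1)=\bb^T\bT_w\bb$.

\medskip\noindent
\textbf{Procedure 1}\ Let $v,w$ range over the words of length at most $\ell$. Arrange the samples as
$$
\bM=[h(\bar vw)],\qquad\bM_q=[h(\bar vqw)],\qquad\bV=[h(\bar v)].
$$
Choose $\bX$ with $\operatorname{rank}\bM$ columns and $\bX^T\bM\bX=\bI$. Let $\hat\Si$ be the system (\ref{sys}) with
$$
\hat\bT_q=\bX^T\bM_q\bX,\qquad\hat\bG_q=\kappa(\hat\bT_q^{-1}-\bI),\qquad\hat\bb=\bX^T\bV .
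$$

Up to signs and scaling, the blocks of $\bM$ indexed by nonempty words are confluent versions of the Loewner and coupling matrices of \cite{gpa17}. Here they are combined into one state space, so that $\hat\Si$ has no jumps.

\begin{proposition}\label{prop:proc}
If $D\geqslant2$ and $\Si\in\cS_D(\kappa)$, then $\hat\Si$ belongs to $\cS_D(\kappa)$, has order at most $2D^\ell$, and satisfies $\|\Si-\hat\Si\|\leqslant4e^{-(2\ell+2)/(11\sqrt\kappa)}$.
\end{proposition}

\pf{Proposition \ref{prop:proc}} Let $\cR$ have the columns $\bT_w\bb$. Then $\bM=\cR^T\cR$, so the columns of $\bZ=\cR\bX$ form an orthonormal basis of the range of $\cR$. Moreover $\hat\bT_q=\bZ^T\bT_q\bZ$ and $\hat\bb=\bZ^T\bb$. Hence $\frac12\bI\preceq\hat\bT_q\preceq\bI$ and $\hat\Si\in\cS_D(\kappa)$. By induction, $\bZ\hat\bT_w\hat\bb=\bT_w\bb$ for words of length at most $\ell$. The samples therefore agree up to level $2\ell+1$, and Theorem \ref{th:data}(a) applies. \sq

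\subsection{The number of levels}

\pf{Theorem \ref{th:data}(b)} For $\xi\in[0,1]$ consider the system of order two with
$$
\bb=\be_1,\qquad\bG_1=\kappa\be_2\be_2^T,\qquad\bG_2=\kappa\bv\bv^T,\qquad\bv=(\sqrt\xi,\sqrt{1-\xi})^T.
$$
Each resolvent is a combination of $\bI$ and one of the two projections, with coefficients independent of $\xi$. So the transfer functions of level at most $m$ are polynomials in $\xi$ of degree at most $m$. The averaged system, with matrix $(\bG_1+\bG_2)/2$, has static gain
$$
g(\xi)=-\frac2\kappa+\Big(1+\frac2\kappa\Big)\frac\eta{\eta+\xi},\qquad\eta=\Big(1+\frac2\kappa\Big)^2-1\leqslant\frac8\kappa .
$$
By Chebyshev's formula \cite{achieser}, the uniform distance on $[-1,1]$ from $1/(c-x)$, $c>1$, to the polynomials of degree at most $m$ is $\rho^{-m}/(c^2-1)$, where $\rho=c+\sqrt{c^2-1}$. Take $x=1-2\xi$ and $c=1+2\eta$. The corresponding distance for $g$ is $\Delta=\rho^{-m}/(2+4/\kappa)$, and $\rho\leqslant e^{2\sqrt\eta}\leqslant e^{6/\sqrt\kappa}$.

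By duality there are two finitely supported probability measures on $[0,1]$, with equal moments up to degree $m$, whose integrals of $g$ differ by $2\Delta$. To a measure with weights $p_i$ at $\xi_i$ attach the direct sum of the systems above, with $\bb=(\sqrt{p_i}\,\be_1)_i$. The two resulting systems have the same transfer functions up to level $m$. Under ever faster alternation of the modes, their outputs converge on bounded intervals to those of the averaged systems. Their distance is therefore at least $2\Delta$. \sq

\begin{remark}
{\rm A method that sees only levels up to $m$ returns the same model for both systems. To guarantee error $\varepsilon$ it needs $m\geqslant\frac16\sqrt\kappa\log\frac1{6\varepsilon}$. Procedure 1 needs at most $11\sqrt\kappa\log\frac4\varepsilon+1$ levels.}
\end{remark}

\section{The upper bound for a fixed number of modes}

Procedure 1 gives order $\exp(O(\sqrt\kappa))$. We now lower the exponent by using functions of sums of modes. In this section $C$ denotes constants that depend only on $D$. The first lemma is an inequality of the type used by Sakai \cite{sakai} for quasiperiodic products of projections. The Cauchy--Schwarz inequality gives it with the factor $T$.

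\begin{lemma}\label{lem:disp}
Let $0\preceq\bG_q\preceq\bI$ and $T\geqslant1$. Let $\dot\bx=-\bG_\sigma\bx$ on $[0,T']$, where $T'\leqslant T$, and put $\cE=\int_0^{T'}\bx^T\bG_\sigma\bx\,dt$. Then $\|\bx(T')-\bx(0)\|^2\leqslant CT^{1-2^{-D}}\cE$.
\end{lemma}

\pf{Lemma \ref{lem:disp}} For $D=1$ the left side is at most $2\cE$, because $(1-a)^2\leqslant1-a^2$ on $[0,1]$. For $D\geqslant2$ we use induction. Cut $[0,T']$ into at most $2\sqrt T$ windows of length at most $\sqrt T$. Call a window \emph{full} if every mode is active in it for a total time of at least 1.

Let $I$ be a window in which mode $q$ is active for time less than 1, and let $\cE_I$ be its share of $\cE$. Let $\tilde\bx$ start from the same state on $I$, with $\bG_q$ replaced by 0. The difference $\bx-\tilde\bx$ solves the modified equation with a forcing term of $L_1$ norm at most $\sqrt{\cE_I}$. Hence its squared norm and its dissipated energy are at most $\cE_I$, and $\tilde\bx$ dissipates at most $4\cE_I$. After deleting the idle times, $\tilde\bx$ uses $D-1$ modes. So the squared displacement of $\bx$ over $I$ is at most $CT^{1/2-2^{-D}}\cE_I$. By Cauchy--Schwarz, the claim holds over any run of windows that are not full.

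In a full window, $\|\bG_q^{1/2}\bx\|\leqslant\sqrt\cE$ at some time, and $\bx$ moves by at most $T^{1/4}\sqrt\cE$. Thus $\|\bG_q^{1/2}\bx\|\leqslant2T^{1/4}\sqrt\cE$ throughout the window, for all $q$. Let $\bd$ be the displacement from the start of the first full window to the end of the last. Then
$$
\|\bd\|^2=-\int\bx^T\bG_\sigma\bd\,dt\leqslant\sqrt{T\cE}\cdot4T^{1/4}\sqrt\cE=4T^{3/4}\cE .
$$
Adding the initial and final runs completes the proof. \sq

\begin{proposition}\label{prop:upper}
For $\kappa\geqslant\kappa_0(D)$ and $0<\varepsilon\leqslant1$, every $\Si\in\cS_D(\kappa)$ is within $\varepsilon$ of a model obtained from (\ref{sys}) by orthogonal projection, whose order $r$ satisfies
$$
\log r\leqslant C\kappa^{1/2-2^{-D}/24}\log\kappa\,\log(\kappa/\varepsilon).
$$
\end{proposition}

\pf{Proposition \ref{prop:upper}} Rescale time by $\kappa$, so that $0\preceq\bG_q\preceq\bI$, and put $\chi=\kappa^{1/12}$. For positive multiples $t_1,\ldots,t_D\leqslant\chi+1$ of $1/\kappa$, define
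$$
\bar\bG=\bI/\kappa+\sum_qt_q\bG_q,\qquad\bF=(\bI+\bar\bG^{-1})^{-1/2}.
$$
Let $\cD$ consist of all the matrices $\bG_q$, $\bF$, $\bG_q\bF^{-1}$, $\bF^{-1}\bG_q$ and $\bF^{-1}\bG_q\bF^{-1}$. It has at most $\kappa^C$ elements. Define $\cV_j$ and $\bJ$ from $\cD$ and $\bb$ as in Section 3.1.

Fix a signal on $[0,\chi]$, and let $\bW=\bU_\sigma(\chi,0)$. Round the time spent in mode $q$ up to an admissible $t_q$, so that $\int\bG_\sigma\preceq\bar\bG\preceq\int\bG_\sigma+C\bI/\kappa$. Write $\bW=\bI+\bF\bY\bF$. The energy dissipated from the initial state $\bx$ is $\cE(\bx)=\frac12(\|\bx\|^2-\|\bW\bx\|^2)$. Cauchy--Schwarz gives $|\bv^T(\bW-\bI)\bx|^2\leqslant\cE(\bx)\,\bv^T\bar\bG\bv$ for every $\bv$. Together with Lemma \ref{lem:disp},
\begin{equation}\label{YF}
\|\bY\bF\bx\|^2=\|(\bW-\bI)\bx\|^2+\|\bar\bG^{-1/2}(\bW-\bI)\bx\|^2\leqslant S\,\cE(\bx),\qquad S=C\chi^{1-2^{-D}}\geqslant1 .
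\end{equation}
Since $\cE(\bx)\leqslant\bx^T(\bI-\bW)\bx\leqslant\|\bF\bx\|\,\|\bY\bF\bx\|$, it follows that $\|\bY\|\leqslant S$. The trajectory stays within $\sqrt{\chi\cE(\bx)}$ of $\bx$, and therefore
\begin{equation}\label{Fx}
\|\bF\bx\|^2\leqslant\bx^T\bar\bG\bx\leqslant4\chi^2\cE(\bx)+C\|\bx\|^2/\kappa .
\end{equation}
The reversed signal has transition matrix $\bW^T$ and the same $\bF$. So (\ref{YF}) and (\ref{Fx}) also hold with $\bY^T$ and the corresponding energy $\cE'$.

Applying variation of constants twice gives
$$
\bY=-\int_0^\chi\bF^{-1}\bG_{\sigma(t)}\bF^{-1}dt+\int_0^\chi\!\!\int_0^t\bF^{-1}\bG_{\sigma(t)}\bU_\sigma(t,s)\bG_{\sigma(s)}\bF^{-1}ds\,dt .
$$
Here $\|\bG_q\bF^{-1}\|^2\leqslant\|\bF^{-1}\bG_q\bF^{-1}\|\leqslant C\chi/t_q$, and mode $q$ is active for time at most $t_q$. For $|z|\leqslant1/\chi$, Lemma \ref{lem:tri} gives $\|\bG_q(z)-\bG_q\|\leqslant4/\chi$, so the conjugated transition matrices within the window have norm at most $e^4$. Hence $\|\bY(z)\|\leqslant C\chi^2$ on this disc, and the Schwarz lemma yields $\|\bY(z)-\bY\|\leqslant C\chi^3|z|$. Also $\|\bF(z)-\bF\|\leqslant4|z|$.

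Let $0<z\leqslant1/\chi$, let $\bx,\bv$ be unit vectors, and put $\omega=\cE(\bx)+\cE'(\bv)$. Then $\bv^T\bW\bx\leqslant\frac12(\|\bW\bx\|+\|\bW^T\bv\|)\leqslant1-\omega/2$. Write
$$
\bW(z)=\bI+\bF(z)\bY\bF(z)+\bF(z)\big(\bY(z)-\bY\big)\bF(z),
$$
and expand $\bF(z)$ around $\bF$. By (\ref{YF}) and (\ref{Fx}),
$$
\bv^T\bW(z)\bx\leqslant1-\frac\omega2+Cz\sqrt{S\omega}+Cz^2S+Cz\chi^3\big(\chi^2\omega+\kappa^{-1}+z^2\big).
$$
Choose $z^2=c\chi/(S\kappa)$ with a small constant $c$. Then $z$ is proportional to $\kappa^{-1/2+2^{-D}/24}$, and $z\chi^5\to0$. For large $\kappa$ the terms containing $\omega$ are absorbed, and
$$
\|\bW(z)\|\leqslant1+Cz^2S+1/\kappa\leqslant1+\chi/(2\kappa).
$$

Multiplying over windows and returning to the original time, $\|e^{z\bJ}\bU_\sigma(t,s)\bb\|\leqslant e^4e^{(t-s)/2}$. So the state of (\ref{sys}) satisfies $\|e^{z\bJ}\bx\|_{L_2}\leqslant C\|u\|_{L_2}$. Let $\bP$ be the orthogonal projection onto $\cV_\ell$. Then $y=\bb^T\bP\bx$, and $\bP\bx$ solves the projected equation up to the residual $\bP\bG_\sigma(\bI-\bP)\bx$. The projected system has gain at most 1 from residual to state. Its error is thus at most $C\kappa e^{-z\ell}$, while $\log\dim\cV_\ell\leqslant C\ell\log\kappa$. \sq

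\section{Reversing a state by switching}

\subsection{The action of a path}

It is enough to find a path that nearly solves the state equation, in the sense of the variational principle of Brezis and Ekeland \cite{be76}.

\begin{definition}
Let $\bG_q\succeq0$, and let $\bx$ be an $H^1$ path on $[0,T]$ with $\dot\bx$ in the range of $\bG_\sigma$ almost everywhere. With $\dagger$ denoting the pseudoinverse, its {\bf action} is
$$
\cA(\bx)=\int_0^T\big(\bx^*\bG_\sigma\bx+\dot\bx^*\bG_\sigma^\dagger\dot\bx\big)\,dt .
$$
\end{definition}

The action does not change if time is compressed by some factor and all $\bG_q$ are multiplied by that factor.

\begin{lemma}\label{lem:track}
We have $\|\bx(T)-\bU_\sigma(T,0)\bx(0)\|^2\leqslant\cA(\bx)$.
\end{lemma}

\pf{Lemma \ref{lem:track}} Put $\bd=\bx-\bU_\sigma(\cdot,0)\bx(0)$ and $\bw=\bG_\sigma^{1/2}\bx+(\bG_\sigma^\dagger)^{1/2}\dot\bx$. Then $\dot\bd=-\bG_\sigma\bd+\bG_\sigma^{1/2}\bw$. Hence $\frac d{dt}\|\bd\|^2\leqslant\frac12\|\bw\|^2$, which is at most the integrand of $\cA$. \sq

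\begin{proposition}\label{prop:osc}
For each $0<\delta<\frac12$ there is a number of modes $D$ with the following property. For all large $n$ there are real symmetric matrices $0\prec\bG_1,\ldots,\bG_D\preceq n\bI$, a signal on $[0,1]$ that is constant on the cells of a uniform grid of mesh at least $1/n$, and a path $\bx$ with
$$
\|\bx(0)\|=1,\qquad\bx(1)=-\bx(0),\qquad\cA(\bx)\leqslant n^{-1+\delta}.
$$
\end{proposition}

The rate is nearly optimal, since any such path has $\cA(\bx)\geqslant\frac1n\int\|\dot\bx\|^2\geqslant4/n$. The point is that $D$ does not depend on $n$.

We shall see in Section 5.3 that, for a given signal, the only obstruction to the existence of such modes is a multiplier, that is, an operator on scalar functions of time which respects the signal. We first construct a signal for which all multipliers are weak.

\subsection{Construction of the switching signal}

We work with complex functions on $\IT=\IR/\mathbb Z$, with the $L_2$ norm $\|\cdot\|$ and an inner product that is linear in its first argument. A \emph{$j$-cell} is a dyadic interval of length $2^{-j}$, and $\mathsf E_j$ is averaging over $j$-cells. For $f\in H^1(\IT)$ and $0<\theta\leqslant1$ put
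$$
|f|_j=\|f\|+2^{-j}\|f'\|,\qquad\nabla f=f'+\ii\theta f .
$$
Note that $|f|_j$ is nonincreasing in $j$, that $\|\nabla f\|\leqslant2^j|f|_j$, and that $\re\langle f,\nabla f\rangle=0$. A \emph{coloring} is a finitely valued function that is constant on the $j$-cells for some $j$.

\begin{lemma}\label{lem:rigid}
Let $\frac12<\gamma<1$. There are integers $D$ and $M\geqslant4$ and a constant $C_\gamma$ such that the following holds with $\theta=\pi/M$. For every large integer $K$ there are an integer $N\in[K,K/\gamma]$ and a coloring $\sigma:\IT\to\{1,\ldots,D\}$, constant on $N$-cells, such that
$$
\re\langle\Psi1,\nabla1\rangle<C_\gamma2^{-\gamma K}
$$
for every linear map $\Psi:H^1(\IT)\to L_2(\IT)$ which satisfies, for all $f$ and $q$,
\begin{enumerate}
\item[(i)] $\re\langle\Psi f,\nabla f\rangle\geqslant0$;
\item[(ii)] if $f=0$ on $\{\sigma=q\}$, then $\Psi f=0$ almost everywhere on $\{\sigma=q\}$;
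\item[(iii)] $\|\Psi f\|\leqslant2|f|_N$.
\end{enumerate}
\end{lemma}

The idea is as follows. Positivity forces $\Psi$ to map slow functions to slow functions. Consequently, if $\Psi$ respects a rapidly varying code for several colorings, it nearly respects each of them. By iterating, we encode $K$ binary digits of $t$ with boundedly many colors. An operator that nearly respects all these digits is nearly a scalar. Every error is a small multiple of the quantity being estimated, so the estimate closes.

\medskip
\pf{Lemma \ref{lem:rigid}} Put $\nu=(1-\gamma)/2$. Choose positive integers $l$, then $k$, then $M\geqslant4$, and finally $\eta>0$, so that each of the numbers
\begin{equation}\label{four}
12\cdot2^{-(1-\gamma)l},\qquad6\cdot2^{\gamma l-(\gamma-1/2)k},\qquad21\cdot2^{k/2}\sqrt\theta,\qquad7\cdot2^{k+l}\eta
\end{equation}
is at most $1/60$. The coloring $\sigma$ and the level $N$ are defined in Step 3, independently of $\Psi$.

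Let $\Psi_0=\Psi-\langle\Psi1,1\rangle I$. By (iii), $\|\Psi_0f\|\leqslant4|f|_N$. Subtracting a real multiple of the identity from $\Psi$ changes neither (i), (ii), $\Psi_0$ nor the conclusion. We will not use (iii) again, so we may assume $\Psi=\Psi_0+\ii\zeta I$ with $\zeta$ real. Let $\mu$ be the least constant such that
\begin{equation}\label{mu}
\|\Psi f\|\leqslant\mu\,2^{\gamma j}|f|_j\qquad\text{for all }f\text{ and }0\leqslant j\leqslant N,
\end{equation}
and let $\mu_0$ be the same constant for $\Psi_0$. Both are finite. Moreover $|\zeta|\leqslant\mu$, so $\mu_0\leqslant2\mu$.

\smallskip\noindent
\emph{Step 1: slow functions have slow images.} We claim that
\begin{equation}\label{smooth}
\|(I-\mathsf E_{j+s})\Psi f\|\leqslant7\mu\,2^{\gamma j-\nu s}|f|_j\quad(j,s\geqslant0,\ j+s\leqslant N),\qquad\|\Psi_01\|\leqslant7\sqrt\theta\,\mu .
\end{equation}
By (i), the Hermitian form $[f,g]=\langle\Psi f,\nabla g\rangle+\langle\nabla f,\Psi g\rangle$ is positive semidefinite. By (\ref{mu}), $[f,f]\leqslant2\mu2^{(1+\gamma)j}|f|_j^2$. Let $|f|_j=1$, $w=(I-\mathsf E_{j+s})\Psi f$ and $g(t)=\int_0^tw$. The function $g$ vanishes at the endpoints of all $(j+s)$-cells. Hence $\|g\|\leqslant2^{-j-s}\|w\|$ and $|g|_{j+s}\leqslant2^{1-j-s}\|w\|$. The Cauchy--Schwarz inequality for $[\cdot,\cdot]$ gives
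\begin{align*}
\|w\|^2=\langle\Psi f,g'\rangle&=[f,g]-\langle\nabla f,\Psi g\rangle-\langle\Psi f,\ii\theta g\rangle\\
&\leqslant\mu2^{\gamma j}\big(4\cdot2^{-\nu s}+2\cdot2^{-2\nu s}+\theta2^{-j-s}\big)\|w\| .
\end{align*}
This proves the first bound. For $f=1$ and $j=s=0$ we have $w=\Psi_01$, $\|\nabla1\|=\theta$ and $[1,1]\leqslant2\theta\mu$. The bracket then improves to $4\sqrt\theta+3\theta$, which proves the second.

\smallskip\noindent
\emph{Step 2: merging colorings.} For a union of cells $U$ and a coloring $\phi$, define the leaks
$$
\lambda_j(U)=\sup\{\|1_U\Psi f\|:\ |f|_j\leqslant1,\ f=0\text{ on }U\},\qquad\lambda_j(\phi)=\max_q\lambda_j(\{\phi=q\}).
$$
They are nondecreasing in $j$, subadditive in $U$, and the same for $\Psi$ and $\Psi_0$.

Fix an integer $m\geqslant1+4/\nu$ and a power of two $p=2^c>\max(4m,2^k)$. Our colors are the points of $\IF_p^2$. We use the superimposed code of Kautz and Singleton \cite{ks64}. Identify an $m$-tuple $a$ of colors with a polynomial over $\IF_p$ of degree less than $2m$, and let $S_a\subset\IF_p^2$ be its graph. Each graph has $p$ points, and distinct graphs share fewer than $2m$. So no graph is covered by two others.

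Let $\phi_1,\ldots,\phi_m$ be colorings that are constant on $j$-cells, where $j\geqslant1$, and put $\Phi=(\phi_1,\ldots,\phi_m)$. Their \emph{merge at level $j$ with gap $s$} is the following coloring $\phi$. Divide each $(j+s)$-cell on which $\Phi=a$ into $p$ equal parts, and give these parts the $p$ colors in $S_a$. Then $\phi$ is constant on $(j+s+c)$-cells. We claim that, if $j+s\leqslant N$,
\begin{equation}\label{merge}
\lambda_j(\phi_i)\leqslant C_0\big(\lambda_j(\phi)+\mu2^{\gamma j-\nu s}\big),\qquad i=1,\ldots,m,
\end{equation}
where $C_0$ depends only on $m$ and $p$.

Let $U_q=\{t:q\in S_{\Phi(t)}\}$. The set $\{\phi=q\}$ lies in $U_q$ and fills a fraction $1/p$ of each of its $(j+s)$-cells. Thus $\|1_{U_q}\mathsf E_{j+s}\Psi f\|=\sqrt p\,\|1_{\{\phi=q\}}\mathsf E_{j+s}\Psi f\|$, and (\ref{smooth}) gives
$$
\lambda_j(U_q)\leqslant\sqrt p\,\lambda_j(\phi)+7(1+\sqrt p)\mu2^{\gamma j-\nu s}.
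$$
Next let $f=0$ on $\{\Phi=a\}$ and $|f|_j\leqslant1$. Take the partition of unity by hat functions on the grid $2^{-j}\mathbb Z$. Each hat lives on two $j$-cells. Assign to it a color in $S_a$ that lies in no $S_{a'}$, where $a'\ne a$ is a value of $\Phi$ on these two cells. For $q\in S_a$, let $f_q$ be $f$ times the sum of the hats with color $q$. Then $f=\sum f_q$ and $|f_q|_j\leqslant2$. Moreover $f_q=0$ on $U_q$: on a $j$-cell of $U_q$, either $\Phi=a$ and $f$ vanishes, or neither of the two hats has color $q$. Since $\{\Phi=a\}\subset U_q$ for $q\in S_a$, we get $\lambda_j(\{\Phi=a\})\leqslant2p\max_q\lambda_j(U_q)$. Each color class of $\phi_i$ is a union of at most $p^{2m}$ sets $\{\Phi=a\}$, and (\ref{merge}) follows.

\smallskip\noindent
\emph{Step 3: the signal.} For $i\geqslant1$ consider the clock $\tau_i(t)=\lfloor2^it\rfloor\bmod2^k$, $0\leqslant t<1$, whose values we regard as colors. Choose an integer $s\geqslant c$ so large that
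$$
\sum_{h\geqslant0}C_0^{h+1}2^{(m-\nu s/2)m^h}\leqslant\eta ,
$$
and an integer $R_0$ with $1+(1+s)/R_0\leqslant1/\gamma$. Given $K\geqslant R_0$, let $H$ be maximal with $m^H\leqslant K/R_0$, and put $R=\lceil K/m^H\rceil\leqslant mR_0$. Define $o_0=0$ and $o_{h+1}=o_h+sm^h+c$. Then $o_h\leqslant2sm^h/(m-1)\leqslant\nu sm^h/2$.

Place $\tau_1,\ldots,\tau_{Rm^H}$, in order, at the leaves of $R$ complete $m$-ary trees of height $H$. To a node of height $h+1$ whose last leaf has index $i^*$, attach the merge of its children at level $i^*+o_h$ with gap $sm^h$. By induction this is well defined and constant on $(i^*+o_{h+1})$-cells. Let $\sigma$ be the $R$-tuple of the colorings at the roots. It takes at most $D=p^{2mR_0}$ values and is constant on $N$-cells, where
$$
K\leqslant N=Rm^H+o_H\leqslant K+(1+s)m^H\leqslant K/\gamma .
$$
By (ii) and subadditivity, the roots have zero leak. On the path from leaf $i$ to its root, the merges take place at nondecreasing levels $j_h$ with $i\leqslant j_h\leqslant i+m^{h+1}+o_h$. Applying (\ref{merge}) along this path gives
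\begin{equation}\label{clock}
\lambda_i(\tau_i)\leqslant\mu\sum_{h<H}C_0^{h+1}2^{\gamma j_h-\nu sm^h}\leqslant\eta\mu2^{\gamma i},\qquad1\leqslant i\leqslant K .
\end{equation}

\noindent
\emph{Step 4: improving (\ref{mu}).} Let $|f|_j\leqslant1$ and suppose that $i=j+l\leqslant K$. Put $i_0=\max(i-k,0)$ and $P=2^{i-i_0}$, so $2\leqslant P\leqslant2^k$. The clock $\tau_i$ has $P$ color classes $V_d$. Each consists of equally spaced $i$-cells, one in every $i_0$-cell.

Let $v_d$ be the periodic piecewise linear interpolant of $f$ at the left endpoints of the cells of $V_d$. Then $|v_d|_{i_0}^2\leqslant9\cdot2^{-i_0}\sum|f(t)|^2$, where the sum is over these nodes. The step function that samples $f$ at the left endpoints of all $i$-cells has norm at most $|f|_i\leqslant1$. Hence
$$
\sum_d|v_d|_{i_0}^2\leqslant9\cdot2^k .
$$
Let $g_d=f-v_d$ on each cell of $V_d$. Extend it by reflection to the next $i$-cell, and by zero elsewhere. Then $g_d\in H^1(\IT)$ and $|g_d|_i\leqslant2^{1-i}\|g_d'\|$. Since $\|1_{V_d}v_d'\|^2=\|v_d'\|^2/P\leqslant\|f'\|^2/P$, we have $\sum_d\|g_d'\|^2\leqslant8\|f'\|^2$, and so
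$$
\sum_d|g_d|_i^2\leqslant32\cdot4^{-l}.
$$
The function $f-v_d-g_d$ vanishes on $V_d$, and $|f-v_d-g_d|_i\leqslant7\cdot2^{k/2}$. Using this splitting of $f$ on each $V_d$, we obtain
$$
\|\Psi_0f\|\leqslant\Big(\sum_d\|\Psi_0g_d\|^2\Big)^{1/2}+\Big(\sum_d\|\Psi_0v_d\|^2\Big)^{1/2}+7\cdot2^k\lambda_i(\tau_i).
$$
Divide by $\mu2^{\gamma j}$ (if $\mu=0$ there is nothing to prove), and recall that $\mu_0\leqslant2\mu$. The first term is bounded by the first number in (\ref{four}). If $i\geqslant k$, the second term is bounded by the second number. If $i<k$, the $v_d$ are constants, and (\ref{smooth}) bounds it by the third number. By (\ref{clock}), the last term is bounded by the fourth. Thus $\|\Psi_0f\|\leqslant\mu2^{\gamma j}/20$.

For $K-l<j\leqslant N$ we use $\|\Psi_0f\|\leqslant4|f|_N\leqslant4|f|_j$ instead. Altogether,
\begin{equation}\label{mu0}
\mu_0\leqslant\max\{\mu/20,\ 4\cdot2^{l-\gamma K}\}.
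\end{equation}
Finally apply (i) to $f_\pm(t)=e^{\pm2\pi\ii t}$. It gives $\pm(\zeta+\operatorname{Im}\langle\Psi_0f_\pm,f_\pm\rangle)\geqslant0$. Hence $|\zeta|\leqslant(1+2\pi)\mu_0$, and $\mu\leqslant\mu_0+|\zeta|\leqslant9\mu_0$. With (\ref{mu0}) this forces $\mu\leqslant36\cdot2^{l-\gamma K}$. The lemma follows, since $\re\langle\Psi1,\nabla1\rangle\leqslant\mu$. \sq

\subsection{Construction of the modes}

\pf{Proposition \ref{prop:osc}} Choose $\gamma<1$ with $\gamma^2>1-\delta$. Take $\sigma$ from Lemma \ref{lem:rigid}, where $K$ is the largest integer with $M2^{K/\gamma}\leqslant n$. Then $\epsilon=C_\gamma2^{-\gamma K}=O(n^{-\gamma^2})$. Let $1_q$ be the indicator of $\{\sigma=q\}$.

To $\bw=(w_1,\ldots,w_d)\in H^1(\IT;\IC^d)$ attach the finite rank operator
$$
N_\bw=\sum_{q}\sum_{a=1}^d\langle\,\cdot\,,1_q\nabla w_a\rangle\,1_qw_a
$$
on $L_2(\IT)$. Consider the pairs $(N_\bw,2^{-N}\|\nabla\bw\|^2)$ with $d$ arbitrary and $\|\bw\|=1$. They form a convex set, because $\sqrt t\,\bw$ and $\sqrt{1-t}\,\tilde\bw$ can be stacked. With $\|\cdot\|_1$ denoting the trace norm, we claim that some such $\bw$ satisfies
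\begin{equation}\label{small}
\|N_\bw\|_1+2^{-N}\|\nabla\bw\|^2<\epsilon .
\end{equation}
Otherwise the Hahn--Banach theorem separates the convex set from the open ball of radius $\epsilon$. This gives an operator $Z$ with $\|Z\|\leqslant1$ and $\re\tr(ZN_\bw)+2^{-N}\|\nabla\bw\|^2\geqslant\epsilon$ for all such $\bw$. Taking $d=1$, we see that $\Psi=\sum_q1_qZ1_q+2^{-N}\nabla$ satisfies $\re\langle\Psi f,\nabla f\rangle\geqslant\epsilon\|f\|^2$. It also satisfies (ii) and (iii). For $f=1$ this contradicts Lemma \ref{lem:rigid}.

Fix $\bw$ as in (\ref{small}), and put $\bS_q=\int1_q\bw\bw^*$ and $\bV_q=\int1_q\nabla\bw(\nabla\bw)^*$. By polar decomposition of the two factors of each block of $N_\bw$, we have $\|N_\bw\|_1=\sum_q\|\bS_q^{1/2}\bV_q^{1/2}\|_1$. Add to $\bS_q$ and $\bV_q$ a positive multiple of $\bI$, so small that (\ref{small}) still holds with this sum in place of $\|N_\bw\|_1$. As in Alberti's variational formula \cite{alberti}, the matrix
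$$
\bF_q=\bS_q^{-1/2}\big(\bS_q^{1/2}\bV_q\bS_q^{1/2}\big)^{1/2}\bS_q^{-1/2}
$$
solves $\bF_q\bS_q\bF_q=\bV_q$, so $\tr\bF_q\bS_q=\tr\bF_q^{-1}\bV_q=\|\bS_q^{1/2}\bV_q^{1/2}\|_1$. Define $\bG_q=(\bF_q^{-1}+2^{-N}\bI)^{-1}$. Then $\bG_q\preceq\bF_q$ and $\bG_q\preceq2^N\bI$.

The path $\bx(t)=e^{\ii\theta t}\bw(t)$ has derivative $e^{\ii\theta t}\nabla\bw$. By (\ref{small}), its action over each period of $\sigma$ is less than $2\epsilon$. The derivative of $\|\bx(t)\|^2$ is bounded in modulus by the integrand of the action, so $\|\bx(0)\|^2\geqslant1-2\epsilon\geqslant\frac12$. Also $\bx(M)=-\bx(0)$. Normalize $\bx(0)$, compress $[0,M]$ to $[0,1]$, and identify $\IC^d$ with $\IR^{2d}$. The modes are now bounded by $M2^N\leqslant n$, the mesh is $1/(M2^N)$, and the action is at most $4M\epsilon\leqslant n^{-1+\delta}$ for large $n$. \sq

\section{Lower bounds on the reduced order}

\subsection{A rank criterion}

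\begin{definition}
A system (\ref{sys}) {\bf encodes $m$ bits} if there are signals $\sigma=\sigma_{a,c}$ on $[0,3]$, indexed by $a,c\in\IF_2^m$, that depend only on $c$ in $[\frac43,\frac53)$ and only on $a$ elsewhere, such that
\begin{equation}\label{enc}
\big|\bb^T\bU_\sigma(t,s)\bb-(-1)^{a\cdot c}\big|<\tfrac1{10}\qquad\text{for }0\leqslant s\leqslant1,\ 2\leqslant t\leqslant3 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:rank}
Suppose that $\Si$ encodes $m$ bits, and that an LSS of order $r$ has $L_2(0,3)$ gain error at most $\frac1{10}$ for the signals $\sigma_{a,c}$. Then $Dr\geqslant0.6\cdot2^{m/2}$.
\end{lemma}

\pf{Lemma \ref{lem:rank}} Apply the input $u=1_{[0,1]}$. Put $g=\int_2^3\int_0^1e^{s-t}ds\,dt=e^{-1}(1-e^{-1})^2>\frac17$ and $Y_{a,c}=g^{-1}\int_2^3\hat y\,dt$. Then $|Y_{a,c}-(-1)^{a\cdot c}|\leqslant0.1+0.7=0.8$. All singular values of the Hadamard matrix $[(-1)^{a\cdot c}]$ equal $2^{m/2}$. The Eckart--Young theorem in the Frobenius norm therefore gives $\operatorname{rank}Y\geqslant(1-0.8^2)2^m$.

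Regard the reduced state as an element of the direct sum of the $D$ state spaces, which has dimension at most $Dr$. Cutting time just before $\frac43$ and just before $\frac53$ gives $Y_{a,c}=\bv_a^T\bM_c\bw_a$, where the factors include all coupling matrices. This is the trace inner product of $\bv_a\bw_a^T$ and $\bM_c$. Hence $\operatorname{rank}Y\leqslant(Dr)^2$. \sq

\subsection{The general case}

\begin{proposition}\label{prop:many}
For each $0<\delta<\frac12$ there is $D$ such that, for all large $\kappa$, some system in $\cS_D(\kappa)$ encodes $m=\lfloor\kappa^{1/2-\delta}/9\rfloor$ bits. On $[1,2]$ the signals are constant on the cells of a grid of mesh at least $1/\kappa$ containing $\frac43$ and $\frac53$. Elsewhere $\bG_\sigma=0$. The error in (\ref{enc}) tends to zero as $\kappa\to\infty$.
\end{proposition}

\pf{Proposition \ref{prop:many}} Consider the Euclidean space with orthonormal basis $\be_a$, $a\in\IF_2^m$, where bit positions are numbered modulo $m$. Define four symmetric involutions on it. The map $\bR_1$ flips bit 0, and $\bR_2$ multiplies $\be_a$ by $(-1)^{a_0}$. The maps $\bR_3$ and $\bR_4$ permute the positions by $j\mapsto-j$ and $j\mapsto1-j$, so their product is a cyclic shift. It follows that the maps $\bX_a:\be_{a'}\mapsto\be_{a'+a}$ and $\bZ_c:\be_{a'}\mapsto(-1)^{a'\cdot c}\be_{a'}$ are products of $3m$ factors from $\{\bI,\bR_1,\ldots,\bR_4\}$. Moreover
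$$
\bX_a\bZ_c\bX_a\be_0=(-1)^{a\cdot c}\be_0 .
$$

Put $L=9m$ and $n=\kappa/L\geqslant\kappa^{1/2+\delta}$, and take $\bG_q$ and $\bx$ from Proposition \ref{prop:osc}. With $\bP_i=(\bI-\bR_i)/2$, our modes are the matrices $L\,\bG_q\otimes\bP_i\preceq\kappa\bI$ and the zero matrix. Their number depends only on $\delta$. Let $\bb=\bx(0)\otimes\be_0$.

Divide $[1,2]$ into $L$ slots, one for each factor of $\bX_a\bZ_c\bX_a$. For a factor $\bR_i$, run the signal of Proposition \ref{prop:osc} at $L$ times its speed, with this index $i$. For a factor $\bI$, and outside $[1,2]$, use the zero mode. For a unit vector $\bv$, the path
$$
\bx(Lt)\otimes\bP_i\bv+\bx(0)\otimes(\bI-\bP_i)\bv,\qquad0\leqslant t\leqslant1/L,
$$
leads from $\bx(0)\otimes\bv$ to $\bx(0)\otimes\bR_i\bv$ with action at most $n^{-1+\delta}$. Concatenation gives a path from $\bb$ to $(-1)^{a\cdot c}\bb$ with action at most $Ln^{-1+\delta}\leqslant\kappa^{-3\delta/2+\delta^2}\leqslant\kappa^{-\delta}$. Now apply Lemma \ref{lem:track}. \sq

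\subsection{The case $D=2$}

One mode can store several, if the length of a pulse selects among them. This idea comes from \cite{pasz}, \cite{km14} and \cite{kp15}. We apply it only to a fixed number of modes, so its cost is polynomial.

\begin{proposition}\label{prop:two}
There is $\alpha>0$ such that, for all large $\kappa'$, some system in $\cS_2(\kappa')$ encodes at least $(\kappa')^\alpha$ bits, by signals with dwell time at least $1/\kappa'$.
\end{proposition}

\pf{Proposition \ref{prop:two}} Take the system of Proposition \ref{prop:many} with $\delta=\frac14$, where $\kappa$ is defined by $\kappa'=4\kappa^{14D+1}$. Rescale time so that $0\preceq\bG_q\preceq\bI$. The interval $[1,2]$ then has length $\kappa$ and contains at most $\kappa$ cells. Put $h=\kappa^{-2}$, $\lambda_q=h^{2q}$ and $\theta_q^2=h^{6D-q}$. On states $(\bx,\bw_1,\ldots,\bw_D)$ define two modes $0\preceq\bG_1',\bG_2'\preceq\bI$ by the quadratic forms
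$$
\sum_{q=1}^D\|\bw_q\|^2\qquad\text{and}\qquad\sum_{q=1}^D\lambda_q\|\bw_q-\theta_q\bG_q^{1/2}\bx\|^2 .
$$
Let $\bTh$ be the block column with entries $\theta_q\bG_q^{1/2}$, and let $\bLa=\operatorname{diag}(\lambda_q\bI)$. Then $\bG_2'=\bC^T\bC$ with $\bC=\bLa^{1/2}[-\bTh\ \ \bI]$, and
$$
e^{-\tau\bG_2'}=\bI-\bC^T\int_0^\tau e^{-s\bC\bC^T}ds\ \bC,\qquad\|\bC\bC^T-\bLa\|\leqslant\|\bTh\|^2\leqslant Dh^{5D}.
$$
Hence the leading block of $e^{-\tau\bG_2'}$ is
$$
\bI-\sum_q\theta_q^2(1-e^{-\lambda_q\tau})\bG_q+O(\tau^2h^{10D}).
$$
Fix $p\in Q$, and put $\tau=h^{-2p}$ and $c_p=(1-e^{-1})h^{6D-p}$. The term $q=p$ is $c_p\bG_p$. The terms with $q<p$ are $O(hc_p)$ because of the factor $\theta_q^2$. Those with $q>p$ are bounded by $\theta_q^2\lambda_q\tau=O(hc_p)$. The remainder is also $O(hc_p)$.

Let a \emph{cycle} consist of mode 2 for time $\tau$, followed by mode 1 for time $1/h$. The second part multiplies all $\bw_q$ by $e^{-1/h}$. So a cycle maps $(\bx,0)$ to $(e^{-c_p\bG_p}\bx,0)$, with error $O(hc_p)\|\bx\|$.

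Replace each cell of length $t$ in mode $p$ by $\lfloor t/c_p\rfloor$ cycles. All maps are contractions, so errors add. The error is $O(ht+c_p)$ for this cell and $O(h\kappa)=O(1/\kappa)$ in total. The cycles take time at most $4th^{-7D}$, so each third of $[1,2]$ takes time at most $\kappa'/3$. Pad each third to this length with mode 1, which fixes every $(\bx,0)$. Compress time by $\kappa'$, and use mode 1 on $[0,1]$ and $[2,3]$. The system with modes $\kappa'\bG_1',\kappa'\bG_2'$ and vector $(\bb,0)$ then encodes $\lfloor\kappa^{1/4}/9\rfloor$ bits. \sq

\subsection{Thermal networks}

We pass from matrices to networks through Gaussian space, a device that Komisarski \cite{komisarski} used for products of projections.

\begin{lemma}\label{lem:net}
If a system in $\cS_D(\kappa)$ encodes $m$ bits, then so does a thermal network in $\cS_D(\kappa)$, with the same signals.
\end{lemma}

\pf{Lemma \ref{lem:net}} Give the state space the standard Gaussian measure, and let $\iota$ be the isometry that sends $\bx$ to the function $\xi\mapsto\bx^T\xi$ in $L_2$. For $0\preceq\bC\preceq\bI$ define the Mehler operator
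$$
\Gamma(\bC)f(\xi)=\mathbb E\,f\big(\bC\xi+(\bI-\bC^2)^{1/2}\xi'\big),
$$
where $\xi'$ is standard Gaussian. It is a self-adjoint contraction that preserves constants and nonnegative functions. It satisfies $\Gamma(\bC)\iota=\iota\bC$ and $\Gamma(\bC)=\Gamma(\bC^{1/2})^2\succeq0$. So $L_q=\kappa(I-\Gamma(\bI-\bG_q/\kappa))$ obeys $0\preceq L_q\preceq\kappa I$ and $L_q\iota=\iota\bG_q$.

Given $\eta>0$, let $P$ be the conditional expectation on a finite partition, into sets of positive measure, with $\|(I-P)\iota\|\leqslant\eta$. On the range of $P$ take the modes $PL_qP$ and the vector $P\iota\bb$. In the basis of indicator functions the Gram matrix is diagonal, and the matrix of the form of $L_q$ has nonpositive off-diagonal entries and zero row sums. This is a thermal network in $\cS_D(\kappa)$. Since $\|PL_qP\iota-P\iota\bG_q\|\leqslant\kappa\eta$, variation of constants shows that the left side of (\ref{enc}) changes by $O(\kappa\eta)$. Choose $\eta$ small. \sq

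\pf{Theorem \ref{th:order}} The upper bound follows from Proposition \ref{prop:upper}. By Lemmas \ref{lem:rank} and \ref{lem:net}, Proposition \ref{prop:two} gives the lower bound for two modes with exponent $\alpha/2$. In the same way, Proposition \ref{prop:many} gives it with exponent $\frac12-2\delta$, for a number of modes that depends only on $\delta<\frac14$. A lower bound persists when modes are duplicated. Hence the $\alpha_D$ can be chosen positive and tending to $\frac12$. \sq

\section{Summary and conclusions}

We have quantified the worst case trade-off between accuracy and complexity for symmetric LSS under arbitrary switching. The Loewner data must reach a level proportional to $\sqrt\kappa\log(1/\varepsilon)$. Samples of that level at one real frequency give a symmetric, stable model with an a priori error bound. At fixed accuracy, the order grows like $\log\kappa$ at most for one mode, but exponentially in a power of $\kappa$ for two or more. This power stays below $1/2$ and approaches $1/2$ as the number of modes increases. The lower bound applies to every method that produces an LSS, whether by interpolation, balancing or optimization.

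We have not determined the exact exponent for any fixed $D\geqslant2$, and the value of $\alpha_2$ given by the proof is very small. The hard systems are large, and their modes come from a separation argument. They do not conflict with the good experimental results in \cite{gpa17}. They show that such results cannot be guaranteed by symmetry, a common Lyapunov function and the reducibility of each mode alone. An explanation must use further information, such as spatial geometry, long dwell times, or the low rank switching studied in \cite{su18}.

\end{document}
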